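# A one-step smoothing inexact Newton method for $P_0$ complementarity problems with noisy function values and Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu and Zhao proved that a one-step smoothing inexact Newton method solves the nonlinear complementarity problem with a continuously differentiable $P_0$ function $F$ if the solution set is nonempty and bounded, and that it converges superlinearly under a nonsingularity condition. Only the linear systems are inexact in their method. We extend these results to a modified method in which $F$ and $F'$ are inexact as well. The errors may vanish at an unknown rate, or they may be unbiased noise that never decreases and has locally bounded moments of some order $p>2$. Each iteration uses one evaluation and at most one linear system.

If the solution set is nonempty and bounded, the iterates approach it almost surely. Now assume the nonsingularity condition and let the forcing terms tend to zero. Convergence is Q-superlinear despite the noise in $F'$, provided the errors in $F$ are of smaller order than the distance to the solution. If $F$ is also noisy and $F'$ is calm at the solution, the $k$th iterate solves the problem perturbed by the mean of the first $k$ errors, up to a residual $o(k^{-1/2})$. Neither monotonicity nor strict complementarity is assumed.

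*Key words and phrases:* nonlinear complementarity, $P_0$ function, smoothing Newton method, inexact data, stochastic approximation.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The nonlinear complementarity problem asks for a point $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$
We write $S$ for its solution set. Throughout, $F$ is a $P_0$ function: whenever $x\ne x'$, some index $i$ satisfies $x_i\ne x_i'$ and $(x_i-x_i')(F_i(x)-F_i(x'))\ge0$.

One-step smoothing Newton methods were introduced by Qi, Sun and Zhou [2]; see also [3]. Wu and Zhao [1] admitted a prescribed residual in the Newton equation. Their iterates are bounded and accumulate only at solutions if $S$ is nonempty and bounded. They converge superlinearly if, in addition, all generalized Jacobians at an accumulation point are nonsingular. The regularity condition can be relaxed for special classes; see [4] for linear problems and [5] for degenerate generalized equations. These works use exact values of $F$, which are unavailable when $F$ is an expectation or the output of a simulation.

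The convergence theory for noisy data mostly requires monotonicity, pseudomonotonicity or convexity [6, 7, 8]. The $P_0$ property does not provide these. For example, let $P$ be a cyclic $3\times3$ permutation matrix and $F(x)=(I+3P)(x-\mathbf 1)$. All principal minors of $I+3P$ are positive, but two eigenvalues have real part $-1/2$. The solution is therefore unstable for the flow $\dot x=-F(x)$ that stochastic approximation follows.

The asymptotically optimal recursive methods of Duchi and Ruan [9] and of Davis, Drusvyatskiy and Jiang [10] require strict complementarity and a positivity condition. King and Rockafellar [11] found the limit law without strict complementarity, but for exact solutions of the sample-average problem; see also [12]. That approach keeps all samples and solves a new problem, which need not be $P_0$.

We give a one-step method that covers the whole $P_0$ class with inexact data, under the error models (E1)–(E3) of Section 3.

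1. If $S$ is nonempty and bounded, the iterates are bounded and approach $S$ almost surely (Theorem 2).
2. Assume the nonsingularity condition of [1], vanishing forcing terms, and errors in $F$ of order $o(\|x^k-x^*\|)$. Then convergence is Q-superlinear, even with noise of constant size in $F'$ (Theorem 3).
3. Let both $F$ and $F'$ be noisy. Assume the same nonsingularity condition, vanishing forcing terms, and calmness of $F'$ at the solution. Then $x^k$ solves the problem perturbed by the mean error, up to a residual $o(k^{-1/2})$ (Theorem 4). For independent samples that are mean-square calm and have nonsingular covariance, this gives the limit law of [11] using one sample per iteration (Corollary 1).

To our knowledge, these statements for persistent noise are new. For exact data they reduce to known conclusions. Our results are asymptotic, and we claim no complexity bound. When $S$ is empty or unbounded, [1] still drives a regularized residual to zero, whereas we obtain this only along a subsequence.

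Several ingredients come from earlier work. Newton versions of stochastic approximation go back at least to Ruppert [13]. Averaged Hessians give superlinear convergence in convex optimization [14], and averaged local models are used in incremental Newton methods [15]. Restarts with growing radii are the expanding truncations of [16]. Tying the smoothing parameter to the residual is an idea of [17], and the regularization of $P_0$ problems is studied in [18].

Norms are Euclidean and minima of vectors are componentwise. The letters $c$ and $C$ denote positive constants that may change from line to line and may depend on the realization of the errors.

## 2 The smoothing function and its properties

For $\mu\in\mathbb R$ and $x,y\in\mathbb R^n$ we use the smoothed Fischer–Burmeister function [19]
$$\Phi_i(\mu,x,y)=x_i+y_i-N_i,\qquad N_i=\sqrt{x_i^2+y_i^2+\mu^2}.$$
Put $\gamma=1/(2\sqrt n)$. The map $T(\mu)=\gamma\|\Phi(\mu,x,y)\|$ is Lipschitz on $[0,\infty)$ with constant $1/2$. Let $\Theta(x,y)$ be its unique fixed point. This number serves both as smoothing parameter and as merit function.

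**Lemma 1.** (i) *For $\mu\ge0$ we have $|\Theta(x,y)-\mu|\le2|T(\mu)-\mu|$. Moreover, $\Theta(x,y)<\mu$ if and only if $T(\mu)<\mu$.*

(ii) $|\Theta(x,y)-\Theta(x',y')|\le2\|x-x'\|+2\|y-y'\|$.

(iii) *The quantities $\Theta(x,y)$, $\|\Phi(0,x,y)\|$ and $\|\min\{x,y\}\|$ are equivalent up to factors depending only on $n$.*

*Proof.* The function $\mu-T(\mu)$ vanishes at $\Theta(x,y)$, and its difference quotients lie in $[1/2,3/2]$. This gives (i) and $\frac23T(0)\le\Theta(x,y)\le2T(0)$. Since $\Phi$ is 2-Lipschitz in each of $x$ and $y$, and $2\gamma\le1$, part (ii) follows from (i). For (iii), note that $|\Phi_i(0,x,y)|$ lies between $2-\sqrt2$ and $2+\sqrt2$ times $|\min\{x_i,y_i\}|$ [20, Lemma 9.1.3]. ∎

For $\mu>0$, the partial derivatives of $\Phi$ in $x$, $y$ and $\mu$ are
$$D_1=\operatorname{diag}\{1-x_i/N_i\},\qquad D_2=\operatorname{diag}\{1-y_i/N_i\},\qquad \Phi_\mu=(-\mu/N_i)_i .$$
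The diagonal entries of $D_1$ and $D_2$ lie in $[\mu^2/(2N_i^2),\,2]$, and $\Phi=D_1x+D_2y+\mu\Phi_\mu$. Unless another value is stated, we evaluate these matrices at $\mu=\Theta(x,y)$. Then $\|\Phi\|=2\sqrt n\,\mu$, so
$$\sqrt n\,\mu\le\|D_1x+D_2y\|\le3\sqrt n\,\mu. \tag{2}$$

**Lemma 2.** *Let $\mu=\Theta(x,y)>0$, let $d,w\in\mathbb R^n$, and put $r=D_1(x+d)+D_2(y+w)$. For $\alpha\in[0,1]$,*
$$\Theta(x+\alpha d,y+\alpha w)\le(1-\alpha)\mu+\alpha\|r\|+\frac{\alpha^2}{2\mu}\big(\mu^2+\|d\|^2+\|w\|^2\big).$$

*Proof.* For vectors $z\ne0$ and $h$,
$$0\le\|z+h\|-\|z\|-z^Th/\|z\|\le\|h\|^2/(2\|z\|).$$
Apply this to each $N_i\ge\mu$ and use $\Phi=D_1x+D_2y+\mu\Phi_\mu$. We get
$$\Phi\big((1-\alpha)\mu,x+\alpha d,y+\alpha w\big)=(1-\alpha)\Phi(\mu,x,y)+\alpha r+R,\qquad |R_i|\le\frac{\alpha^2(\mu^2+d_i^2+w_i^2)}{2\mu}.$$
Lemma 1(i), applied at the new point with the value $(1-\alpha)\mu$, bounds the left side of the claim by $(1-\alpha)\mu+2\gamma(\alpha\|r\|+\|R\|)$. Since $2\gamma\sqrt n=1$, the claim follows. ∎

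For $t\in[0,1]$ define
$$F_t(x)=F(x)+tx,\qquad \theta_t(x)=\Theta(x,F_t(x)).$$
The zero set of $\theta_0$ is $S$. We also use the expansion
$$\det(D_1+D_2M)=\sum_{J\subset\{1,\dots,n\}}\ \prod_{i\notin J}(D_1)_{ii}\prod_{i\in J}(D_2)_{ii}\,\det M_{JJ}, \tag{3}$$
in which the empty minor equals 1.

**Lemma 3.** (i) *For every $\mu>0$ and $t\in[0,1]$, the matrix $D_1+D_2F_t'(x)$ is nonsingular.*

(ii) *For $t>0$, the function $\theta_t$ is coercive, and each set $\{\theta_t<\mu\}$ with $\mu>0$ is connected.*

*Proof.* The Jacobian of a $P_0$ function has nonnegative principal minors [20, Proposition 3.5.9]. Hence (3) gives (i).

Let $\|x^k\|\to\infty$. Pass to a subsequence on which each coordinate is bounded or tends to $\pm\infty$. Replace the unbounded coordinates by zero to obtain a bounded sequence $\bar x^k$. On a further subsequence, a fixed unbounded coordinate $i$ satisfies $x_i^k(F_i(x^k)-F_i(\bar x^k))\ge0$. Then $x_i^k$ and $F_i(x^k)+tx_i^k$ tend to the same infinite limit, so $\theta_t(x^k)\to\infty$ by Lemma 1(iii).

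For fixed $\mu>0$, the map $x\mapsto\Phi(\mu,x,F_t(x))$ is thus proper and has a nonsingular Jacobian. By Hadamard's theorem it is a homeomorphism of $\mathbb R^n$. By Lemma 1(i), $\{\theta_t<\mu\}$ is the preimage of a ball under this map. ∎

The next lemma is a form of the known stability of $P_0$ problems [20, Section 3.6].

**Lemma 4.** *Let $\mathcal O$ be a bounded open set that meets $S$ and whose boundary does not. Put $\chi=\min_{\partial\mathcal O}\theta_0>0$. For all sufficiently small $t,t'\ge0$,*
$$|\theta_t-\theta_{t'}|\le\chi/8\ \text{ on }\overline{\mathcal O},\qquad \{\theta_t<\chi/2\}\subset\mathcal O .$$
*In particular, $S\subset\mathcal O$.*

*Proof.* The first claim follows from Lemma 1(ii). For small $t>0$, the connected set $\{\theta_t<\chi/2\}$ contains $S\cap\mathcal O$ and misses $\partial\mathcal O$, so it lies in $\mathcal O$. If $\theta_0(x)<\chi/2$, then $\theta_t(x)<\chi/2$ for small $t>0$. This settles the case $t=0$. ∎

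## 3 Algorithm

At iteration $k$ we observe only
$$g^k=F(x^k)+\varepsilon^k,\qquad G_k=F'(x^k)+E_k .$$
Let $\{\mathcal F_k\}$ be a filtration such that everything computed in iteration $k$, including $x^{k+1}$, is $\mathcal F_k$-measurable.

An error sequence $\{\zeta_k\}$ is *vanishing* if it tends to zero along every subsequence on which $x^k$ is bounded. It is *unbiased noise* if
$$\mathbb E[\zeta_k\mid\mathcal F_{k-1}]=0,\qquad \mathbb E[\|\zeta_k\|^p\mid\mathcal F_{k-1}]\le\Gamma(\|x^k\|)$$
for a fixed $p>2$ and a finite nondecreasing function $\Gamma$. We treat three cases.

- **(E1)** Both $\{\varepsilon^k\}$ and $\{E_k\}$ are vanishing. This includes exact data.
- **(E2)** $\{\varepsilon^k\}$ is vanishing and $\{E_k\}$ is unbiased noise.
- **(E3)** Both are unbiased noise.

The algorithm knows the case and, in (E2) and (E3), the exponent $p$. It knows neither $\Gamma$ nor any error bound. The matrices $G_k$ need not be $P_0$ matrices.

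Below, to *pause* means to set $x^{k+1}=x^k$, increase $k$ by one and go to Step 2. Unless stated otherwise, $t_{k+1}=t_k$.

**Algorithm 3.1**

**Step 0** Choose $\hat x\in\mathbb R^n$, $\delta\in(0,1)$, $\sigma\in(0,1/2)$ and $1/2<a<b<1-1/p$, with $p=\infty$ in case (E1). Put $\Delta_k=k^{-b}$ and $\omega_k=1/\log(k+1)$. Set $k=1$ and $j=0$.

**Step 1** Set $x^k=\hat x$ and $t_k=1$, and define the functions $m_{k-1}\equiv0$ and $s_{k-1}\equiv1$.

**Step 2** Observe $g^k$ and $G_k$. In case (E1), put $y^k=g^k$, $M_k=G_k$ and go to Step 3. Otherwise let $\rho_k=s_{k-1}(x^k)^{1/2}$. Take $\tau_k=1/k$ if $\rho_k\le\omega_k$, and $\tau_k=k^{-a}$ if not. Update
$$m_k(x)=(1-\tau_k)m_{k-1}(x)+\tau_k\big[g^k+G_k(x-x^k)\big],$$
$$s_k(x)=(1-\tau_k)s_{k-1}(x)+\tau_k\|x-x^k\|^2 .$$
Let $M_k$ be the Jacobian of the affine map $m_k$. Put $y^k=g^k$ in case (E2) and $y^k=m_k(x^k)$ in case (E3). If $\rho_k>2\omega_k$, pause.

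**Step 3** Put $\tilde y^k=y^k+t_kx^k$, $\tilde M_k=M_k+t_kI$ and $\mu_k=\Theta(x^k,\tilde y^k)$. If $\mu_k<t_k$, set $t_{k+1}=t_k/2$ when $t_k>2^{-j}$ and $t_{k+1}=0$ otherwise, and then pause.

**Step 4** If $\mu_k=0$, pause. Form $D_1,D_2$ at $(x^k,\tilde y^k)$ and put $U_k=D_1+D_2\tilde M_k$. If $U_k$ is singular, pause. Otherwise choose $\eta_k\in[0,1/2]$ and any $d^k$ satisfying
$$U_kd^k=-D_1x^k-D_2\tilde y^k+r^k,\qquad\|r^k\|\le\eta_k\mu_k. \tag{4}$$

**Step 5** Let $\alpha_k$ be the largest of the numbers $\alpha=\delta^i\min\{1,\Delta_k/\|d^k\|\}$, $i=0,1,\dots$, such that
$$\Theta(x^k+\alpha d^k,\ \tilde y^k+\alpha\tilde M_kd^k)\le(1-\sigma\alpha)\mu_k. \tag{5}$$

**Step 6** Put $x^+=x^k+\alpha_kd^k$. If $\|x^+-\hat x\|\le2^j$, set $x^{k+1}=x^+$, increase $k$ and go to Step 2. Otherwise *restart*: increase $j$ and $k$ and go to Step 1.

**Remark.** Equation (4) is the inexact Newton equation for $(\mu,\Phi)=0$, with $F_{t_k}$ replaced by an affine model and the $\mu$-component eliminated. The line search uses only this model, and the storage is $O(n^2)$. The function $s_k$ measures how far away the averaged samples were taken. Old samples are forgotten quickly while they are far away, and new ones receive equal weights otherwise.

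A *run* is the part of the iteration between two consecutive visits to Step 1, or the part after the last visit. An iteration is *trusted* if it reaches Step 3. After a pause we put $x^+=x^k$ and $\alpha_k=\eta_k=0$.

**Theorem 1.** *Algorithm 3.1 is well defined, and the following hold almost surely.*

(i) *In an infinite run, all sufficiently late iterations are trusted.*

(ii) *For every $R$ there is a sequence $\pi_k\to0$ such that*
$$\|y^k-F(x^k)\|+\|M_k-F'(x^k)\|\le\pi_k$$
*at each trusted iteration $k$ for which all iterates of the current run, up to $x^k$, have norm at most $R$.*

*Proof.* By (2) and (4), $\|U_kd^k\|\ge\mu_k/2$, so $d^k\ne0$. By Lemma 2, inequality (5) holds whenever
$$\alpha\le\frac{(1-2\sigma)\mu_k^2}{\mu_k^2+\|d^k\|^2+\|\tilde M_kd^k\|^2}. \tag{6}$$
Hence the line search terminates. In case (E1), both (i) and (ii) are immediate.

In the other cases, let the current run begin at iteration $l$. Put
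$$w_{ik}=\tau_i\prod_{h=i+1}^k(1-\tau_h)\quad(l\le i\le k),\qquad w_k^0=\prod_{h=l}^k(1-\tau_h).$$
These weights sum to one, and
$$m_k(x)=\sum_iw_{ik}\big[g^i+G_i(x-x^i)\big],\qquad s_k(x)=w_k^0+\sum_iw_{ik}\|x-x^i\|^2. \tag{7}$$

(i) By Minkowski's inequality, $\sqrt{s_k}$ is 1-Lipschitz. Therefore
$$\rho_{k+1}\le\sqrt{1-\tau_k}\,\rho_k+\Delta_k.$$
Note that $\Delta_k/\omega_k=o(k^{-a})$ and $\omega_k/\omega_{k+1}=1+o(k^{-a})$. For large $k$, if $\rho_k\le\omega_k$, then $\rho_{k+1}\le2\omega_{k+1}$. If $\rho_k>\omega_k$, then
$$\rho_{k+1}/\omega_{k+1}\le(1-k^{-a}/4)\,\rho_k/\omega_k .$$
Since $\sum k^{-a}=\infty$, we have $\rho_k\le2\omega_k$ for all large $k$.

(ii) Fix $0<\nu<a-1/2$ and an integer $R$. Let $\zeta_i$ be $E_i$ or, in case (E3), one of $E_i$, $\varepsilon^i$ and $E_ix^i$. The gain $\tau_i\le i^{-a}$ is $\mathcal F_{i-1}$-measurable. Thus the partial sums of
$$\sum_i\tau_i\,i^\nu\zeta_i\,\mathbf 1_{\{\|x^i\|\le R\}}$$
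form an $L^2$-bounded martingale and are almost surely bounded.

The numbers $i^{-\nu}\prod_{h=i+1}^k(1-\tau_h)$ are nondecreasing in $i$, because $1-\tau_i\le1-1/i\le(1-1/i)^\nu$. The last of them is $k^{-\nu}$. Summation by parts gives
$$\Big\|\sum_iw_{ik}\zeta_i\Big\|\le Ck^{-\nu} \tag{8}$$
as long as the run has stayed in the ball of radius $R$. The constant does not depend on the run.

For each $\beta>0$, uniform continuity gives $C_\beta$ such that, on this ball,
$$\|F(x')+F'(x')(x-x')-F(x)\|+\|F'(x')-F'(x)\|\le\beta+C_\beta\|x-x'\|^2 .$$
By (7), the errors of the averaged quantities at $x^k$ are therefore at most $\beta+(C_\beta+C)s_k(x^k)+Ck^{-\nu}$. At a trusted iteration, $s_k(x^k)\le4\omega_k^2\to0$. Since $\beta$ is arbitrary, (ii) follows. In case (E2), the error of $y^k=g^k$ is vanishing by assumption. ∎

## 4 Convergence analysis

We begin with global convergence, under the hypothesis used in [1]. We fix a realization for which Theorem 1 holds.

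**Assumption 1.** *The set $S$ is nonempty and bounded.*

**Lemma 5.** *Let $K$ be compact and $\beta>0$. There is $c>0$ such that the following hold for every large $k$ for which the current run has stayed in $K$ up to $x^k$.*

(i) *If iteration $k$ reaches Step 4 and $\theta_{t_k}(x^k)\ge\beta$, then $\theta_{t_k}(x^+)\le\theta_{t_k}(x^k)-c\Delta_k$.*

(ii) *In every case, $\theta_{t_k}(x^+)\le\max\{\theta_{t_k}(x^k),2\beta\}$.*

*Proof.* Write $t=t_k$ and $\theta=\theta_t(x^k)$. The matrices in Lemma 3(i) are continuous and nonsingular on the compact set $\{(t,x)\in[0,1]\times K:\theta_t(x)\ge\beta\}$.

In the situation of (i), Theorem 1(ii) therefore shows that $\mu_k=\theta+o(1)$ and that $U_k$ and $U_k^{-1}$ are uniformly bounded. By (2) and (4), $c\le\|d^k\|\le C$. For large $k$, the first trial step $\Delta_k/\|d^k\|$ satisfies (6), so it equals $\alpha_k$.

Apply Lemma 2 at the true pair $(x^k,F_t(x^k))$, with
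$$d=d^k,\qquad w=\big[F_t(x^+)-F_t(x^k)\big]/\alpha_k=\tilde M_kd^k+o(1).$$
The vector $r$ of that lemma equals $r^k+o(1)$. Hence
$$\theta_t(x^+)\le(1-\alpha_k)\theta+\alpha_k\big(\theta/2+o(1)\big)+O(\alpha_k^2)\le\theta-\alpha_k\beta/4 .$$
This proves (i). If $\theta<\beta$, the step changes $\theta_t$ by $O(\Delta_k)$. A pause does not move the iterate. Thus (ii) follows. ∎

**Theorem 2.** *In each of the cases (E1)–(E3), the following hold almost surely.*

(i) $\liminf_k\big(t_k+\theta_{t_k}(x^k)\big)=0$.

(ii) *Under Assumption 1, there are finitely many restarts, $t_k=0$ for large $k$, the sequence $\{x^k\}$ is bounded, and*
$$\mu_k\to0,\qquad\operatorname{dist}(x^k,S)\to0 .$$

*Proof.* Suppose first that there are finitely many restarts. The last run stays in a ball, and $t_k$ is eventually equal to a constant $t$. By Theorem 1(i), all late iterations reach Step 4.

Fix $\beta>0$. Since $\sum\Delta_k=\infty$, Lemma 5(i) gives arbitrarily large $k$ with $\theta_t(x^k)<\beta$. Lemma 5(ii) then gives $\limsup\theta_t(x^k)\le2\beta$. Thus $\theta_t(x^k)\to0$ and $\mu_k\to0$. If $t>0$, Step 3 would reduce it again. Hence $t=0$, and all the conclusions hold.

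Now suppose that there are infinitely many restarts. Fix an integer $i_*\ge0$ and put $t_*=2^{-i_*}$. Define
$$K_0=\{\hat x\},\qquad K_{i+1}=\Big\{x:\theta_{2^{-i}}(x)\le1+\max_{K_i}\theta_{2^{-i}}\Big\}\quad(0\le i\le i_*).$$
These sets are increasing, and they are compact by Lemma 3(ii).

Consider a late run, for which $j\ge i_*$ and the ball in Step 6 contains $K_{i_*+1}$. Apply Lemma 5(ii) with $K=K_{i_*+1}$ and $\beta=1/2$. By induction, the run stays in $K_{i+1}$ while $t_k=2^{-i}$, for each $i\le i_*$. It therefore cannot restart before it leaves the level $t_*$. At the iteration where it leaves this level, $\mu_k<t_*$, so $\theta_{t_*}(x^k)\le2t_*$ by Theorem 1(ii). Since $i_*$ is arbitrary, (i) follows.

Under Assumption 1, take a bounded open set $\mathcal O\supset S$. Choose $i_*$ so that $t_*\le\chi/8$ and Lemma 4 holds for $t,t'\in[0,t_*]$. Apply Lemma 5 with $K=K_{i_*+1}\cup\overline{\mathcal O}$ and $\beta=\chi/8$. Consider a late run whose ball in Step 6 contains $K$.

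Suppose this run has stayed in $K$ and leaves a level $t\le t_*$ at iteration $k$. Then $\mu_k<\chi/8$, so $\theta_t(x^k)\le\chi/4$. By Lemma 4, $x^k\in\mathcal O$, and $\theta_{t'}(x^k)\le3\chi/8$ for the next level $t'$. Lemma 5(ii) preserves this bound throughout the level $t'$. By Lemma 4, the iterates at that level lie in $\mathcal O$.

By induction, the run never leaves $K$, so it never restarts. This contradiction proves (ii). ∎

For the local analysis, put $H(\mu,x)=(\mu,\Phi(\mu,x,F(x)))$ and let $\partial$ denote Clarke's generalized Jacobian.

**Assumption 2.** *There is $x^*\in S$ such that every $V\in\partial H(0,x^*)$ is nonsingular.*

This is the condition of [1, Theorem 5]. Indeed, near $\mu=0$ the smoothing function of [1] differs from ours by a $C^1$ term whose gradient vanishes when $\mu=0$.

By Clarke's inverse function theorem [21, Theorem 7.1.1], $H$ has a Lipschitz local inverse. Hence
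$$\|x-x^*\|\le C\theta_0(x)\quad\text{near }x^*. \tag{9}$$
Thus $x^*$ is isolated, and Lemma 4 gives $S=\{x^*\}$. By Theorems 1 and 2, almost surely
$$x^k\to x^*,\qquad y^k\to F(x^*),\qquad M_k\to M^*:=F'(x^*),$$
and all late iterations reach Step 4 with $t_k=0$.

Partition the indices into
$$\mathcal A=\{i:x_i^*>0\},\qquad\mathcal B=\{i:x_i^*=F_i(x^*)=0\},\qquad\mathcal C=\{i:F_i(x^*)>0\}.$$
Define
$$e_k=\|x^k-x^*\|,\qquad u^k=y^k-M_k(x^k-x^*)-F(x^*),$$
and, when $\mu_k>0$, put $\lambda_k=\mu_k/(\mu_k+e_k+\|u^k\|)$. The vector $u^k$ is the error of the current affine model at $x^*$.

**Lemma 6.** *Let Assumption 2 hold and $\eta_k\to0$. There is $c_0>0$ such that the following hold for large $k$.*

(i) *If $\mu_k>0$ and $\|M_k-M^*\|\le c_0\lambda_k^{2n}$, then*
$$\|U_k^{-1}\|\le C\lambda_k^{-2n},\qquad\alpha_k\mu_k\ge c\lambda_k^{4n}\min\{\mu_k,\Delta_k\}.$$

(ii) *If $e_k>0$ and $\|u^k\|\le c_0e_k$, then $ce_k\le\mu_k\le Ce_k$, and*
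$$\|x^k+d^k-x^*\|\le C\big(\|u^k\|+\eta_ke_k+e_k^2\big), \tag{10}$$
$$e_{k+1}\le e_k-c\min\{e_k,\Delta_k\}. \tag{11}$$

*Proof.* (i) The limit of $H'(\mu,x^*)$ as $\mu\downarrow0$ belongs to $\partial H(0,x^*)$. In this limit, the diagonal entries of $(D_1,D_2)$ are $(0,1)$ on $\mathcal A$, $(1,1)$ on $\mathcal B$ and $(1,0)$ on $\mathcal C$. By (3), there is a set $J$ with $\mathcal A\subset J\subset\mathcal A\cup\mathcal B$ and $\det M^*_{JJ}>0$.

At iteration $k$, the entries of $D_2$ on $\mathcal A$ and those of $D_1$ on $\mathcal C$ are close to one. On $\mathcal B$ we have $N_i\le C\mu_k/\lambda_k$, so both entries are at least $c\lambda_k^2$. All terms of (3) are nonnegative for $M=M^*$. Keeping only the term of $J$ gives
$$\det(D_1+D_2M^*)\ge c\lambda_k^{2n}.$$
This matrix is bounded, so its inverse has norm at most $C\lambda_k^{-2n}$. For small $c_0$ the same holds for $U_k$.

By (2) and (4), $\|d^k\|\le C\lambda_k^{-2n}\mu_k$. Then (6) gives $\alpha_k\ge\min\{\Delta_k/\|d^k\|,c\lambda_k^{4n}\}$, which proves (i).

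(ii) We have $y^k-F(x^k)=u^k+o(e_k)$. For small $c_0$, Lemma 1(ii) and (9) give $ce_k\le\mu_k\le Ce_k$. Thus $\lambda_k\ge c$, and (i) applies. With $h=x^k+d^k-x^*$, equation (4) reads
$$U_kh=r^k-D_1x^*-D_2F(x^*)-D_2u^k .$$
For $i\in\mathcal A$,
$$(D_1)_{ii}\le\frac{(y_i^k)^2+\mu_k^2}{2(x_i^k)^2}=O(e_k^2).$$
Similarly, $(D_2)_{ii}=O(e_k^2)$ for $i\in\mathcal C$. This proves (10).

After reducing $c_0$ once more, we have $\|h\|\le e_k/2$, so $e_{k+1}\le(1-\alpha_k/2)e_k$. Now (i) gives (11). ∎

**Theorem 3.** *Let Assumption 2 hold in case (E1) or (E2). Suppose that almost surely $\eta_k\to0$ and $\|\varepsilon^k\|=o(e_k)$. Then almost surely either $x^k=x^*$ for all large $k$, or*

(i) *$\alpha_k=1$ for all large $k$;*

(ii) *$\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$ and $\mu_{k+1}=o(\mu_k)$.*

*Proof.* If $e_k=0$ at a late iteration, then $\varepsilon^k=0$ and $\mu_k=0$, and the iterates stay at $x^*$. Otherwise
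$$u^k=\varepsilon^k+F(x^k)-F(x^*)-M_k(x^k-x^*)=o(e_k),$$
so Lemma 6(ii) applies for all large $k$.

By (11) and $\sum\Delta_k=\infty$, there are arbitrarily large $k$ with $e_k\le\Delta_k/2$. For such $k$, (10) gives $x^k+d^k-x^*=o(e_k)$, and hence $\|d^k\|\le\Delta_k$. By Lemma 1(ii),
$$\Theta(x^k+d^k,y^k+M_kd^k)\le C\big(\|x^k+d^k-x^*\|+\|u^k\|\big)=o(\mu_k).$$
Thus $\alpha_k=1$, $e_{k+1}=o(e_k)$, and $e_{k+1}\le\Delta_{k+1}/2$. Induction and $ce_k\le\mu_k\le Ce_k$ complete the proof. ∎

Persistent noise in the values rules out superlinear convergence in general. Already for $F(x)=x-q$ with $q>0$ and Gaussian errors, solving (1) amounts to estimating a mean. We now show that in case (E3) the sample mean of the errors is, to first order, the only source of error.

**Lemma 7.** *Let $\{v_i\}$ be bounded and nonnegative, and let $c>0$, $\beta<1$ and $B_k>0$. Suppose that for all large $k$ and all $i\ge k$,*
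$$v_{i+1}\le v_i-ci^{-\beta}\ \text{ if }v_i>B_k,\qquad v_{i+1}\le2B_k\ \text{ if }v_i\le B_k .$$
*Then $\sup_{i\ge2k}v_i\le2B_k$ for all large $k$.*

*Proof.* Since $\sum_{i=k}^{2k-1}i^{-\beta}\to\infty$, some $i\in[k,2k)$ satisfies $v_i\le B_k$. From then on the bound $2B_k$ is preserved. ∎

We use the following fact [22, Theorem 2.17]: a series of square-integrable martingale differences converges almost surely on the event that its conditional variances are summable.

**Theorem 4.** *Let Assumption 2 hold in case (E3), and let $\eta_k\to0$ almost surely. Suppose that $F'$ is calm at $x^*$, that is, $\|F'(x)-F'(x^*)\|=O(\|x-x^*\|)$. Put $\bar\varepsilon^k=k^{-1}\sum_{i\le k}\varepsilon^i$ and fix*
$$0<\kappa<\min\Big\{b-\frac12,\ \frac{1-1/p-b}{8n}\Big\}.$$
*Then, almost surely,*
$$\big\|\min\{x^k,\ F(x^k)+\bar\varepsilon^k\}\big\|=O(k^{-1/2-\kappa}), \tag{12}$$
$$\|x^k-x^*\|\le C_F\|\bar\varepsilon^k\|+O(k^{-1/2-\kappa}), \tag{13}$$
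*where $C_F$ depends only on $F$.*

*Proof.* We work in the last run. Note that $8n\kappa<1/2$. Put $q_k=s_k(x^*)$. Since $\sqrt{q_k}\le\rho_k+e_k$, we have $q_k\to0$.

*The gain is eventually $1/k$.* The calmness bound extends to every bounded set. Since $u^k=m_k(x^*)-F(x^*)$, formula (7) gives
$$u^k=O(q_k)+\sum_iw_{ik}\big[\varepsilon^i+E_i(x^*-x^i)\big],\qquad M_k-M^*=O(\sqrt{q_k})+\sum_iw_{ik}E_i. \tag{14}$$
By (8), both sums are $O(k^{-\nu})$.

Write $\hat e_k=\sup_{i\ge k}e_i$ and $\hat q_k=\sup_{i\ge k}q_i$. We always have $e_{i+1}\le e_i+\Delta_i$. Apply (11) and Lemma 7 with $B_k=\sup_{i\ge k}\|u^i\|/c_0+\Delta_k$. This gives
$$\hat e_{2k}\le C(\hat q_k+k^{-\nu}). \tag{15}$$

For $i\ge8k$ we have $\prod_{h=2k+1}^i(1-\tau_h)\le2k/i\le1/4$. The recursion $q_i=(1-\tau_i)q_{i-1}+\tau_ie_i^2$ therefore yields, for large $k$,
$$\hat q_{8k}\le\tfrac14\hat q_k+\hat e_{2k}^2\le\tfrac12\hat q_k+Ck^{-2\nu}.$$
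Thus $q_k$, and by (15) also $e_k$, are $O(k^{-\beta})$ for some $\beta>0$. It follows that $\rho_k\le\sqrt{q_{k-1}}+e_k\le\omega_k$ for large $k$. Hence $\tau_k=1/k$ for large $k$.

*A rate for $e_k$.* Up to terms $O(1/k)$, the weighted sums in (14) are now arithmetic means over $i\le k$. For each noise sequence $\zeta_i$ in (8), the series $\sum i^{-1/2-\kappa}\zeta_i$ converges almost surely. By Kronecker's lemma, the means are $o(k^{-1/2+\kappa})$. So (15) holds with $\nu=1/2-\kappa$.

Moreover, $q_k=O(1/k)+k^{-1}\sum_{i\le k}e_i^2$. If $q_k=O(k^{-\beta})$, then (15) gives $e_k=O(k^{-\min\{\beta,\nu\}})$, and so $q_k=O(k^{-2\min\{\beta,\nu\}})$. After finitely many repetitions we obtain
$$q_k=O(k^{-1+2\kappa}),\qquad e_k+\|u^k\|+\|M_k-M^*\|=O(k^{-1/2+\kappa}). \tag{16}$$

*One step per sample tracks the model.* Choose $b'$ with $b+8n\kappa<b'<1-1/p$. Since $p(1-b')>1$, the moment bound and the Borel–Cantelli lemma give $\|\varepsilon^i\|=O(i^{1-b'})$. Therefore
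$$y^{i+1}-m_i(x^{i+1})=\frac{g^{i+1}-m_i(x^{i+1})}{i+1}=O(i^{-b'}).$$
By (5) and Lemma 1(ii),
$$\mu_{i+1}\le\mu_i-\sigma\alpha_i\mu_i+O(i^{-b'}). \tag{17}$$

Suppose that $\mu_i>i^{-1/2-\kappa}$. Then $\mu_i>\Delta_i$, and (16) gives $\lambda_i\ge ci^{-2\kappa}$. Since $1/2-\kappa>4n\kappa$, Lemma 6(i) applies and yields
$$\alpha_i\mu_i\ge ci^{-b-8n\kappa}.$$
This dominates the last term of (17). Lemma 7, with $B_k=k^{-1/2-\kappa}$ and $\beta=b+8n\kappa$, now gives
$$\Theta(x^k,y^k)=\mu_k=O(k^{-1/2-\kappa}). \tag{18}$$

*Identification of $y^k$.* By (16), the series $\sum i^{-1/2+\kappa}E_i(x^*-x^i)$ has conditional variances $O(i^{-2+4\kappa})$, so it converges. Kronecker's lemma gives
$$k^{-1}\sum_{i\le k}E_i(x^*-x^i)=o(k^{-1/2-\kappa}).$$
With (14) and (16), we conclude that
$$y^k=F(x^*)+u^k+M_k(x^k-x^*)=F(x^k)+\bar\varepsilon^k+O(k^{-1/2-\kappa}).$$
Now (18) and Lemma 1 give (12). Estimate (13) follows from (12), (9) and Lemma 1. ∎

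For $v\in\mathbb R^n$, consider the linearized problem in the unknown $h$:
$$(M^*h+v)_{\mathcal A}=0,\qquad\min\{h_{\mathcal B},(M^*h+v)_{\mathcal B}\}=0,\qquad h_{\mathcal C}=0. \tag{19}$$

**Corollary 1.** *In the setting of Theorem 4, let $g^k=f(x^k,\xi_k)$. Here the $\xi_k$ are identically distributed, $\xi_k$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$, and $\mathbb Ef(x,\xi_1)=F(x)$. Suppose that*
$$\mathbb E\|f(x,\xi_1)-f(x^*,\xi_1)\|^2=O(\|x-x^*\|^2),$$
*and that $f(x^*,\xi_1)$ has a positive definite covariance matrix $\Sigma$. Then (19) has a unique solution $\psi(v)$ for almost every $v$, and*
$$\sqrt k\,(x^k-x^*)\ \Longrightarrow\ \psi(Z),\qquad Z\sim N(0,\Sigma).$$

*Proof.* The vectors $\varepsilon^i-[f(x^*,\xi_i)-F(x^*)]$ are martingale differences with conditional variances $O(e_i^2)$. As in the last part of the preceding proof, their mean is $o(k^{-1/2})$. By the central limit theorem, $v^k=\sqrt k\,\bar\varepsilon^k\Rightarrow Z$.

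Put $h^k=\sqrt k(x^k-x^*)$. By (13), the sequence $(h^k,v^k)$ is tight. By (12) and $\sqrt k\,e_k^2\to0$, the left sides of (19) at $(h^k,v^k)$ tend to zero almost surely. Every weak limit of $(h^k,v^k)$ is therefore concentrated on the pairs satisfying (19). In particular, (19) is solvable for almost every $v$. It remains to prove uniqueness.

For a solution $h$, let $J=\mathcal A\cup\{i\in\mathcal B:h_i>0\}$. Then $M^*_{JJ}h_J=-v_J$, and $h$ vanishes outside $J$. For $v$ outside a finite union of hyperplanes, $M^*_{JJ}$ must be nonsingular and $(M^*h+v)_i>0$ for all $i\in\mathcal B\setminus J$. Each solution then persists, with a small change, when $M^*$ is replaced by $M^*+tI$ for small $t>0$.

Two solutions $h,h'$ of that perturbed problem satisfy
$$(h-h')_i\big[(M^*+tI)(h-h')\big]_i\le0\quad\text{for all }i.$$
The $P_0$ property forces $h=h'$. Hence the unperturbed solution is unique as well. ∎

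If $\mathcal B$ is empty, the limit is normal, with covariance $(M^*_{\mathcal{AA}})^{-1}\Sigma_{\mathcal{AA}}(M^*_{\mathcal{AA}})^{-T}$ on $\mathcal A$ and zero on $\mathcal C$. This is the covariance that [9] and [10] show to be locally asymptotically minimax in their settings. If $\mathcal B$ is nonempty, the limit is in general not normal, and it is the law of the sample-average solution described in [11].
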